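# On the Left Kronecker Factor and the Sample Complexity of One-Step Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker-Factored optimizer multiplies each layer's gradient by two matrices. The right factor of KFAC is known to repair feature learning under anisotropic inputs, but the one-step analysis that shows this omits the left factor. We prove that the left factor changes the *exponent* of the sample complexity, even for isotropic inputs. Consider a Gaussian single- or multi-index target in dimension $d$ whose lowest Hermite degree is $s\ge3$. Without the left factor, the leading singular vectors of the first update need $d^{s-1}$ samples to locate the hidden subspace accurately, at any polynomial width. With it, the gradient noise decorrelates across neurons, and width can be traded for samples. One KFAC step then finds the direction of a degree-$s$ Hermite polynomial from $\tilde O(d)$ samples. For sign-valued targets such as parities, its exponent is exactly $(2s-1)/3$. Using a Shampoo-type right factor instead lowers the number of labels to $\tilde O(d^{s/2})$, which matches the low-degree lower bound.

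## 1 Introduction

Layer-wise optimizers such as KFAC (Martens and Grosse, 2015) and Shampoo (Gupta et al., 2018) replace a layer's gradient $\nabla$ by $P^{-1}\nabla Q^{-1}$. The right factor $Q$ acts on the layer's inputs, and the left factor $P$ acts on its neurons. Zhang et al. (2025) gave these factors a statistical justification. In their single-index model, anisotropic inputs bias the first gradient step, and $Q$ removes the bias. Their one-step analysis takes $P=I$. With isotropic inputs and a large batch, the method they analyze is therefore essentially SGD. This leaves a question:

> *What does the left factor contribute to nonlinear feature learning when the inputs are already white?*

White inputs have a difficulty of their own. Suppose the lowest Hermite degree of the target is $s\geq 3$. One gradient step needs about $d^s$ samples to align individual neurons (Dandi et al., 2023), and online SGD needs about $d^{s-1}$ (Ben Arous et al., 2021). The exponent $s/2$ is attainable with purpose-built methods, such as smoothed losses (Damian et al., 2023) or Hermite-tensor statistics (Damian et al., 2025). This suggests a second question:

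> *Can layer-wise preconditioning alone reach that exponent?*

We answer both questions. The gradient noise in a layer of $N$ neurons is strongly correlated across neurons. Its effective rank is $O(d)$ however large $N$ is, so extra neurons do not average it away. The left factor raises the effective rank to order $N$ and preserves the signal.

**Contributions.** We study the leading right singular subspace of the first update, computed from $n$ labeled samples.

- Without the left factor, accurate recovery requires $n>d^{s-1}$ at every polynomial width (Section 3.1).
- With the left factor, KFAC succeeds at nearly linear $n$ and $N$ on a class of targets that includes every Hermite polynomial of degree at least three. On sign-valued targets its threshold is $n^2\min\{n,N\}=d^{2s-1}$. We prove both sides of this threshold (Section 3.2).
- A Shampoo-type right factor cancels the term responsible for the minimum. Then $n^2N\gg d^{2s-1}$ suffices for every target in our model. At width $d^{s-1}$, this is $\tilde O(d^{s/2})$ labels (Section 3.3).

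The table gives the exponent of $n$ needed for polynomially small error, at the best width that we analyze.

| Left factor | Right factor | Hermite polynomial $h_s$ | Parity $\mathrm{sign}(z_1\cdots z_s)$ |
|---|---|---|---|
| none | none, KFAC or Shampoo-type | $\ge s-1$ | $\ge s-1$ |
| KFAC | KFAC | $1$ | $(2s-1)/3$ |
| KFAC | Shampoo-type | $\le s/2$ | $s/2$ |

To our knowledge, this is the first guarantee at exponent $s/2$ for a single preconditioned step on a standard two-layer network. Appendix A discusses related work and the ideas we borrow.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\hat{\mathbb E}$ for the average over the labeled batch. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $d$. We write $X\prec Y$, or $Y\succ X$, if $X\le(\log d)^CY$ with probability $1-o(1)$ for some constant $C$. The Loewner order is $\preceq$. The orthonormal Hermite polynomials and Hermite tensors are $h_p$ and $\mathbf h_p$.

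## 2 Kronecker-Factored Updates

The data follow the model

$$x\sim\mathsf N(0,I_d),\qquad y=\sigma_\star(G_\star x)+\varepsilon,\qquad \varepsilon\sim\mathsf N(0,\sigma_\varepsilon^2).$$

Here $G_\star\in\mathbb R^{k\times d}$ has orthonormal rows, $\sigma_\varepsilon>0$, and $\varepsilon$ is independent of $x$. The quantities $k,\sigma_\star,\sigma_\varepsilon$ are fixed as $d\to\infty$. Put $z=G_\star x$, $\Pi_\star=G_\star^\top G_\star$ and $\Pi_\perp=I-\Pi_\star$. The Hermite coefficients of the target are $C_p=\mathbb E[\sigma_\star(z)\mathbf h_p(z)]$.

**Assumption 2.1.** The link $\sigma_\star$ has polynomial growth. For some $s\ge3$, we have $C_0=\dots=C_{s-1}=0$, and the $k\times k^{s-1}$ unfolding of $C_s$ has rank $k$.

For $k=1$, this says that the target is centered and has information exponent $s$. The monomial $z_1\cdots z_s$ and the parity $\mathrm{sign}(z_1\cdots z_s)$ satisfy it with $k=s$.

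The predictor is $f^\top\sigma(Gx)-f^\top\sigma(G_0x)$, a two-layer network centered at its initialization. We train it with the square loss. The rows $w_1,\dots,w_N$ of $G_0$ are independent and uniform on the unit sphere, and $f\in\{\pm1\}^N$.

**Assumption 2.2.** The activation $\sigma$ is Lipschitz. The Hermite coefficients $\mu_p$ of $\sigma'$ satisfy $\mu_1\ne0$ and $\mu_{s-1}\ne0$.

A ReLU with a generic fixed bias satisfies this for every $s$.

The signs in $f$ only flip rows of the updates below, so we set $f=\mathbf 1$. Let $\psi(x)=\sigma'(G_0x)$. The negative gradient in $G$ at initialization is $\hat{\mathbb E}[y\,\psi(x)x^\top]$. The two factors of the stylized KFAC of Zhang et al. (2025) are

$$P=\frac1m\sum_{i=1}^m\psi(x_i')\psi(x_i')^\top,\qquad \hat\Sigma=\hat{\mathbb E}[xx^\top].$$

The left factor uses no labels. We compute it from $m\ge N\log^3d$ independent unlabeled inputs $x'_i$. Throughout, $d\le n,N\le d^{O(1)}$.

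Define

$$\phi(x)=P^{-1}\psi(x),\qquad \Gamma=\hat{\mathbb E}[y\,\phi(x)x^\top],\qquad D=\hat{\mathbb E}\big[y^2|\phi(x)|^2xx^\top\big].\tag{1}$$

We study two updates $G_+=G_0+\eta\Delta$:

$$\Delta_{\rm KFAC}=\Gamma\hat\Sigma^{-1},\qquad \Delta_{\rm KS}=\Gamma D^{-1/2}.$$

The matrix $D$ is Shampoo's right statistic in its per-sample form, evaluated on the left-preconditioned gradients. Thus $\Delta_{\rm KS}$ combines a KFAC left factor with a Shampoo-type right factor. Neither formula involves $s$ or $\sigma_\star$.

As in earlier one-step analyses, we read the learned features from the leading right singular vectors.

**Definition 2.3.** Let $\Pi(\Delta)$ project onto the top $k$ right singular vectors of $\Delta$. The subspace error is $\operatorname{dist}(\Delta,G_\star)=\|\Pi(\Delta)-\Pi_\star\|$.

This is also the subspace error of $G_+$ in the limit of a large step size.

Our analysis rests on separating the diagonal terms of a double sum:

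$$\Gamma^\top\Gamma=\frac Dn+U,\qquad U=\frac1{n^2}\sum_{i\ne j}y_iy_j\langle\phi(x_i),\phi(x_j)\rangle\,x_ix_j^\top.\tag{2}$$

## 3 Feature Learning via the Left Factor

We first identify what limits the unpreconditioned step, and then add the two factors in turn. The proofs are in Appendix B.

### 3.1 Full-Batch SGD

If $\mu_0\ne0$, the gradient contains the rank-one term $\mu_0\mathbf 1\hat{\mathbb E}[yx]^\top$. This is the spike studied by Ba et al. (2022) and Zhang et al. (2025). Under Assumption 2.1 it has mean zero, so we let the baseline discard it. Put $J=I-\mathbf 1\mathbf 1^\top/N$, and let $\Gamma_0,D_0$ be the matrices in (1) with $\phi=J\psi$.

**Proposition 3.1.** Fix $c>0$. Suppose $N\ge d^{1+c}$ and $d^{1+c}\le n\le d^{s-1}$. Then every $\Delta\in\{\Gamma_0,\ \Gamma_0\hat\Sigma^{-1},\ \Gamma_0D_0^{-1/2}\}$ satisfies

$$\operatorname{dist}(\Delta,G_\star)\succ1.$$

The bound also holds for any other choice of $k$ right singular vectors.

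In words, the error is at least $1/\mathrm{polylog}(d)$, whatever the width. The cause is the linear component $\mu_1G_0x$ of $\psi(x)$. It puts a constant fraction of the noise in a $d$-dimensional subspace of $\mathbb R^N$.

### 3.2 Stylized KFAC

The left factor suppresses these shared noise directions. Define

$$\delta=\sqrt{\frac d{\min\{n,N\}}},\qquad \Omega=\mathbb E\big[\sigma_\star(z)^2(zz^\top-I_k)\big].$$

**Theorem 3.2.** Suppose $N\le d^{s-1}$.

(a) If $\Omega$ is positive definite, then $\operatorname{dist}(\Delta_{\rm KFAC},G_\star)\prec\delta+1/d$.

(b) If $\sigma_\star^2\equiv1$, then

$$\operatorname{dist}(\Delta_{\rm KFAC},G_\star)\prec\frac{d^{s-1/2}}{n\sqrt{\min\{n,N\}}}+\delta+\frac1d.$$

Part (a) covers $\sigma_\star=h_s$, where $\Omega=2s$, and $\sigma_\star=z_1\cdots z_s$, where $\Omega=2I$. For these targets, $\tilde O(d)$ samples and neurons give vanishing error for every $s$. The signal here lies in the *variance* of the gradient, which is larger along the hidden directions. Once the neurons are decorrelated, they act as $N$ separate measurements of that variance.

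In part (b), the squared labels are uninformative. Take $m=n$ and $N=\lfloor n/\log^3d\rfloor$. The error then vanishes with $\tilde O(d^{(2s-1)/3})$ samples, counting the unlabeled ones. This exponent is tight.

**Proposition 3.3.** Fix $c>0$. Suppose $\sigma_\star^2\equiv1$, $n\ge d^{1+c}$ and $d^{1+c}\le N\le d^{s-1}$. If $n^2\min\{n,N\}\le d^{2s-1}$, then $\operatorname{dist}(\Delta_{\rm KFAC},G_\star)\succ1$.

Hence, at width $N=d^\nu$ with $1<\nu\le s-1$, KFAC's exponent for polynomially small error on sign-valued targets is exactly

$$\max\Big\{s-\frac{1+\nu}2,\ \frac{2s-1}3\Big\}.$$

### 3.3 A Shampoo-Type Right Factor

Width stops helping at $N=n$ because the sampling fluctuations of $D$ in (2) become the dominant noise. The second update removes them exactly:

$$\Delta_{\rm KS}^\top\Delta_{\rm KS}=\frac1nI+D^{-1/2}UD^{-1/2}.\tag{3}$$

This identity requires $D$ and $\Gamma$ to be computed on the same batch.

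**Theorem 3.4.** Suppose $N\le d^{s-1}$. For every link satisfying Assumption 2.1,

$$\operatorname{dist}(\Delta_{\rm KS},G_\star)\prec\frac{d^{s-1/2}}{n\sqrt N}+\delta+\frac1d.$$

In particular, at $N=d^{s-1}$ the error vanishes with $n=\tilde O(d^{s/2})$ labeled samples.

The exponent $s/2$ is optimal in the low-degree model. The parity target has generative leap exponent $s$. For such a target, polynomials of degree $O(\log^2d)$ cannot even detect the hidden subspace from $O(d^{s/2-c})$ samples (Damian et al., 2025, Theorem 1). Unlabeled inputs do not affect this comparison, because a learner can generate standard Gaussian vectors itself.

**Remark 3.5 (Anisotropic inputs).** Suppose $x\sim\mathsf N(0,\Sigma)$ and the initialization is $G_0\Sigma^{-1/2}$. Then $\Delta_{\rm KFAC}\Sigma^{1/2}$ equals the KFAC update of the whitened problem. Theorem 3.2 and Proposition 3.3 therefore hold in whitened coordinates, with no dependence on the condition number of $\Sigma$.

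## 4 Discussion

The two Kronecker factors have separate statistical roles on white inputs. The left factor decorrelates the neurons, so that width reduces noise. A right factor built from per-sample gradients removes each sample's interaction with itself. Together they reach the low-degree threshold in one step.

The results have four limits.

- They concern singular vectors. Individual neurons need not align with the target, so a predictor should be fitted after truncating the update to rank $k$.
- The lower bounds exclude polynomially small error. They do not exclude weak correlation.
- The left factor uses an independent batch, which is larger than the labeled batch at the endpoint of Theorem 3.4.
- Assumption 2.1 excludes staircase targets, in which some directions appear only at higher Hermite degrees.

## A Extended Background and Related Work

**Preconditioners and feature learning.** Zhang et al. (2025) use both KFAC factors for linear networks, where the left factor removes a condition number. Their nonlinear result uses the right factor alone and requires a target with a linear component. Braun et al. (2026) and Du and Su (2026) also study how layer-wise methods counteract input anisotropy. Our separation occurs with identity covariance. Taking square roots of Shampoo's statistics is discussed by Morwani et al. (2024).

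**Few-step and many-step training.** Ba et al. (2022), Damian et al. (2022) and Dandi et al. (2023) analyze the first gradient step, and we use their Hermite expansion of its mean. Moniri and Hassani (2026) analyze a second step at linear width. Repeated steps with reused data learn polynomial targets from nearly linearly many samples (Lee et al., 2024; Arnaboldi et al., 2024). Theorem 3.2(a) needs only one step. Smoothing or perturbing the weights attains exponent $s/2$ for single-index targets over many steps (Damian et al., 2023; Chen et al., 2025). Smoothing is closely tied to partial traces of $C_s$. These vanish for parities, which Theorem 3.4 covers.

**Spectral estimators.** The closest statistical work is Damian et al. (2025). They unfold an empirical Hermite tensor and observe that the diagonal terms of its Gram matrix impose the exponent $(2s-1)/3$. They delete those terms to reach $s/2$. The split (2) and the idea of removing its diagonal come from their work. We add three things:

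- The KFAC left factor makes an ordinary network gradient as informative as that tensor.
- A Shampoo-type factor performs the deletion.
- Finite width gives the trade-off in Section 3.

Matrices of the form $\hat{\mathbb E}[T(y)xx^\top]$, which underlie Theorem 3.2(a), are classical; see Mondelli and Montanari (2019). The link between width $d^q$ and harmonics of degree $q$ is familiar from random-feature models (Ghorbani et al., 2021).

## B Proofs for Section 3

The signal and noise levels of $\Gamma$ will be

$$a=\sqrt{N/d^{s-1}},\qquad b=\sqrt{N/n}.$$

Call an event *negligible* if its probability is $d^{-\omega(1)}$. Outside negligible events we have the standard bounds

$$\|G_0\|\lesssim\sqrt{N/d},\qquad \max_j|G_\star w_j|\prec d^{-1/2},\qquad \|\hat\Sigma-I\|\lesssim\sqrt{d/n}.$$

Unless stated otherwise, expectations are over $(x,y)$, with $G_0$ and $P$ held fixed.

Fix a unit vector $u$. The variables $|y|$, $|u^\top x|$ and $|x|/\sqrt d$ have bounded moments, and are polylogarithmic outside a negligible event. Truncation therefore gives, for bounded $g\ge0$,

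$$\mathbb E\big[y^2\big((u^\top x)^2+|x|^2/d\big)g(x)\big]\prec\mathbb Eg+d^{-\omega(1)}\sup g.\tag{4}$$

Every statement involving $P^{-1}$ assumes $N\le d^{s-1}$.

### B.1 The Noise Covariance

Let $\odot$ denote the entrywise power. The Hermite expansion of $\sigma'$ gives

$$\bar P:=\mathbb E[\psi\psi^\top]=\sum_{p\ge0}\mu_p^2\,(G_0G_0^\top)^{\odot p}.\tag{5}$$

Let $\mathcal E$ be the event that $\max_{j\ne l}|\langle w_j,w_l\rangle|\le d^{-1/4}$ and $\bar P/2\preceq P\preceq2\bar P$.

**Lemma B.1.**

(i) The complement of $\mathcal E$ is negligible. On $\mathcal E$, the map $\phi=P^{-1}\psi$ satisfies

$$\|P^{-1}\|\lesssim1,\qquad \sup_x|\phi(x)|^2\lesssim N,\qquad \|\mathbb E\phi\phi^\top\|\lesssim1,\qquad \mathbb E|\phi|^2\gtrsim N.$$

The first three bounds also hold if $P$ and $\phi$ are formed from any subset of the neurons.

(ii) Outside a negligible event, the map $\phi=J\psi$ satisfies $\sup_x|\phi(x)|^2\lesssim N$ and $\|\mathbb E\phi\phi^\top\|\lesssim N/d$. Moreover, $\mathbb E|\Pi\phi|^2\gtrsim N$ for some orthogonal projector $\Pi$ of rank at most $d$.

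*Proof.* (i) The inner-product condition fails with negligible probability. Since $\sigma'$ is bounded and nonconstant, it is not a polynomial. Hence $\mu_p\ne0$ for some $p\ge4s$. The off-diagonal absolute row sums of $(G_0G_0^\top)^{\odot p}$ are at most $Nd^{-p/4}\le1/d$. Every term in (5) is positive semidefinite, so $\bar P\succeq\mu_p^2I/2$. It follows that $|\bar P^{-1/2}\psi|^2\lesssim N$, and matrix Chernoff gives the second condition in $\mathcal E$.

The first two bounds are now immediate. The matrix $\mathbb E\phi\phi^\top=P^{-1}\bar PP^{-1}$ lies between $P^{-1}/2$ and $2P^{-1}$. This gives the third bound. It also gives the fourth, because $\operatorname{tr}P^{-1}\ge N^2/\operatorname{tr}P\gtrsim N$. The claim about subsets holds because Loewner inequalities pass to principal submatrices.

(ii) Entrywise multiplication by a correlation matrix does not increase the operator norm. Thus $\|(G_0G_0^\top)^{\odot p}\|\le\|G_0\|^2$ for $p\ge1$. Since $J$ annihilates the term $p=0$ in (5), we get $\|J\bar PJ\|\lesssim N/d$. Let $\Pi$ project onto the range of $JG_0$. Then

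$$\mathbb E|\Pi\phi|^2\ge\mu_1^2\|JG_0\|_F^2\ge\mu_1^2(N-\|G_0\|^2)\gtrsim N.\qquad\square$$

### B.2 The Signal Survives Preconditioning

**Lemma B.2.** We have $\mathbb E[y\psi x^\top]=AG_\star+E$, where $A\in\mathbb R^{N\times k}$, $\|A\|\prec a$ and $\|E\|\prec a/d$. If $N\le d^{s-1}$, then also $\sigma_{\min}(P^{-1}A)\succ a$.

*Proof.* Let $w$ be a unit vector and $t=G_\star w$. The Hermite recurrence gives

$$\mathbb E[y\,h_p(w^\top x)\,x]=\sqrt{p+1}\,G_\star^\top C_{p+1}[t^{\otimes p}]+\sqrt p\,\langle C_{p-1},t^{\otimes(p-1)}\rangle\,w.$$

Multiply by $\mu_p$ and sum over $p$. This is valid because $yx\in L^2$. Put $q=s-1$ and $\pi(t)=C_s[t^{\otimes q}]\in\mathbb R^k$. For $|t|\le1/2$, the sum equals $G_\star^\top\alpha(t)+\vartheta(t)w$, where

$$\alpha(t)=\sqrt s\,\mu_q\,\pi(t)+O(|t|^s),\qquad \vartheta(t)=O(|t|^s).$$

Set $t_j=G_\star w_j$. Let $A$ have rows $\alpha(t_j)^\top$, and let $E=\operatorname{diag}(\vartheta(t_j))G_0$. Then $\|A\|\prec a$ and $\|E\|\prec d^{-s/2}\sqrt{N/d}=a/d$.

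For the lower bound, we construct a test matrix that correlates with $A$ and on which $P$ is small. In the rest of this proof, expectations are over the neurons.

Choose $G'\in\mathbb R^{k\times d}$ with orthonormal rows orthogonal to those of $G_\star$. Define

$$\zeta=G_\star w+\mathrm iG'w,\qquad Y(w)=d^{q/2}\operatorname{Re}\pi(\zeta).$$

Each coordinate of $Y$ is the real part of a homogeneous holomorphic polynomial, so it is a spherical harmonic of degree $q$. Its moments are bounded. Let $V\in\mathbb R^{N\times k}$ have rows $Y(w_j)^\top$.

*Correlation with $A$.* We have $t=(\zeta+\bar\zeta)/2$, and the law of $\zeta$ is invariant under multiplication by $e^{\mathrm i\theta}$. Hence only the term $2^{-q}\pi(\bar\zeta)$ in the expansion of $\pi(t)$ correlates with $\pi(\zeta)$. For a unit vector $u\in\mathbb R^k$, this gives

$$u^\top\mathbb E[Y(w)\pi(t)^\top]u=2^{-q}d^{q/2}\,\mathbb E|u^\top\pi(\zeta)|^2\gtrsim d^{-q/2}.$$

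The last step uses homogeneity and the linear independence of the coordinates of $\pi$, which is the rank condition in Assumption 2.1.

The entries of $\sum_jY(w_j)\pi(t_j)^\top$ have variance $O(Nd^{-q})$. The remainder in $\alpha$ contributes $\prec Nd^{-s/2}$ to $V^\top A$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\sigma_{\min}(V^\top A)\gtrsim Nd^{-q/2}.$$

*Size of $P$ on $V$.* By (5), $\bar P_{jl}=g(\langle w_j,w_l\rangle)$, where $g(r)=\sum_p\mu_p^2r^p$. Apply the Funk–Hecke formula to the terms $j\ne l$. Powers $p<q$ contribute zero. The rest of $g$ is $O(|r|^q)$, so its $L^2$ norm is $O(d^{-q/2})$. Therefore

$$\mathbb E\operatorname{tr}(V^\top\bar PV)\lesssim N+N^2d^{-q}\lesssim N.$$

Markov's inequality and the event $\mathcal E$ give $\|V^\top PV\|\prec N$.

*Conclusion.* Two applications of Cauchy–Schwarz give, uniformly over unit vectors $u$,

$$|P^{-1}Au|\ge\frac{u^\top A^\top P^{-1}Au}{\|A\|}\ge\frac{|V^\top Au|^2}{\|A\|\,\|V^\top PV\|}\succ\frac{N^2d^{-q}}{aN}=a.\qquad\square$$

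### B.3 The Diagonal Term

**Lemma B.3.** Let $\phi=P^{-1}\psi$ or $\phi=J\psi$. There is a deterministic matrix $\bar D=\tau I+G_\star^\top\Lambda G_\star$, with all eigenvalues $\asymp N$, such that

$$\|D-\bar D\|\prec N\delta.$$

Moreover, $\Lambda=\bar F\,\Omega+O(N/\sqrt d)$ for a scalar $\bar F\asymp N$. If $\sigma_\star^2\equiv1$, then $\Lambda=0$.

*Proof.* Put $T=\mathbb E[y^2|\phi|^2xx^\top]$. After truncation, the summands of $D$ have norm $\prec Nd$ and second moment of norm $\prec N^2d$. Matrix Bernstein gives $\|D-T\|\prec N\sqrt{d/n}$.

It remains to study $T$ as a function of the neurons and the unlabeled inputs. First take $\phi=P^{-1}\psi$, and fix a unit vector $u$. On $\mathcal E$, Lemma B.1 and (4) give

$$\mathbb E\big[y^2(u^\top x)^2(v^\top\phi)^2\big]\prec|v|^2\qquad\text{for all }v.\tag{6}$$

This also holds for any subset of the neurons.

*Deleting a neuron.* Let $v=P^{-1}e_j$. By block inversion, deleting neuron $j$ replaces $\phi$ by $\phi-v\phi_j/v_j$, where the new vector is padded with a zero. We have $|v|\lesssim1$ and $v_j\ge1/P_{jj}\gtrsim1$. Thus $|\phi|^2$ changes by $O(|\phi_j||v^\top\phi|+\phi_j^2)$. By (6), $u^\top Tu$ changes by $\prec1$.

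*Replacing unlabeled inputs.* Consider two configurations that have the same neurons, satisfy the conditions of $\mathcal E$, and differ in $l$ unlabeled inputs. Then

$$|\phi|^2-|\phi'|^2=(\phi+\phi')^\top P^{-1}(P'-P)\phi'.$$

The difference $P'-P$ is a sum of $2l$ rank-one matrices of norm $O(N/m)$. By (6) and Cauchy–Schwarz, $u^\top Tu$ changes by $\prec lN/m$.

*Concentration.* To compare any two configurations in $\mathcal E$, delete from both the neurons on which they differ, and then replace the inputs. This shows that $u^\top Tu$ is Lipschitz on $\mathcal E$ for a weighted Hamming metric. Up to logarithms, each neuron has weight $1$ and each input has weight $N/m$. The squared weights sum to $\prec N$.

Put $\bar D=\mathbb E[T\mid\mathcal E]$, the average over configurations. Apply McDiarmid's inequality on $\mathcal E$ (Appendix C) for each $u$ in a $1/4$-net of size $9^d$. This yields $\|T-\bar D\|\prec\sqrt{dN}$.

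For $\phi=J\psi$, replacing one neuron changes $|\phi|^2$ by $O(1)$ pointwise. The same conclusion then holds without conditioning on $\mathcal E$.

*The mean.* The law of the configuration and the event $\mathcal E$ are rotation invariant. So the average of $|\phi(x)|^2$ over configurations is a radial function $F(|x|)$. It satisfies $0\le F\lesssim N$ and $\bar F:=\mathbb EF\asymp N$. Thus $\bar D=\mathbb E[y^2F(|x|)xx^\top]$, which has the stated form by symmetry. If $\sigma_\star^2\equiv1$, then $\mathbb E[y^2\mid x]$ is constant, and $\Lambda=0$.

In general, let $x_\circ$ be one coordinate of $x$ orthogonal to the hidden subspace. The $\chi^2_{d-k-1}$ density is unimodal with maximum $O(d^{-1/2})$. Shifting it by $r$ therefore changes it by $O(r/\sqrt d)$ in total variation. Hence

$$\mathbb E[F\mid z,x_\circ]=\bar F+O\big(N(1+|z|^2+x_\circ^2)/\sqrt d\big).$$

It follows that

$$\tau=\bar F\,\mathbb Ey^2+O(N/\sqrt d),\qquad \tau I_k+\Lambda=\bar F\,\mathbb E[y^2zz^\top]+O(N/\sqrt d).$$

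Subtracting gives the formula for $\Lambda$. The eigenvalue bounds follow from $\sigma_\varepsilon>0$. $\square$

### B.4 The Off-Diagonal Term

Write $\xi_i=y_i\phi(x_i)x_i^\top$ and $S=\mathbb E\xi_i$. For $\mathcal I\subseteq[n]$, let $Z_{\mathcal I}=n^{-1}\sum_{i\in\mathcal I}(\xi_i-S)$. Put $Z=Z_{[n]}=\Gamma-S$.

**Lemma B.4.** For both choices of $\phi$, we have $\|\Gamma\|\prec a+b$. For $\phi=P^{-1}\psi$, put $\Theta=(1-1/n)A^\top P^{-2}A$. Then $a^2\prec\lambda_{\min}(\Theta)\le\|\Theta\|\prec a^2$, and

$$\|U-G_\star^\top\Theta G_\star\|\prec\frac{a^2}d+ab\,\delta+b^2\Big(\sqrt{\frac dN}+\frac dn\Big).\tag{7}$$

*Proof.* Put $L=1$ for $\phi=P^{-1}\psi$ and $L=N/d$ for $\phi=J\psi$. Then $\|\mathbb E\phi\phi^\top\|\lesssim L$.

Let $M$ be a fixed matrix with polynomially many rows. Suppose $|M\phi(x)|\le B$ outside a negligible set of $x$. After truncation, $\|M\xi_i\|\prec B\sqrt d$. By (4), the two second-moment matrices of $M\xi_i$ have norm $\prec\mathbb E|M\phi|^2+dL\|M\|^2$. Truncation changes the mean by only $d^{-\omega(1)}\|M\|$. For each fixed $\mathcal I$, matrix Bernstein therefore gives, outside a negligible event,

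$$\|MZ_{\mathcal I}\|\prec\sqrt{\frac{\mathbb E|M\phi|^2+dL\|M\|^2}n}+\frac{B\sqrt d}n.\tag{8}$$

Taking $M=I$ gives $\|Z_{\mathcal I}\|\prec b$. Lemma B.2 gives $\|S\|\prec a$. This proves the first claim. The bounds on $\Theta$ follow from Lemmas B.1 and B.2.

Now let $\phi=P^{-1}\psi$. If $M$ has rank at most $d$, then $\mathbb E|M\phi|^2\lesssim d\|M\|^2$. Decompose

$$U=\Big(1-\frac1n\Big)\big(S^\top S+S^\top Z+Z^\top S\big)+U_2,\qquad U_2=\frac1{n^2}\sum_{i\ne j}(\xi_i-S)^\top(\xi_j-S).$$

*First term.* By Lemma B.2, $(1-1/n)S^\top S$ differs from $G_\star^\top\Theta G_\star$ by $\prec a^2/d$.

*Cross terms.* Apply (8) with $M=S^\top$ and $B\lesssim\|S\|\sqrt N$. This gives

$$\|S^\top Z\|\prec a\big(\sqrt{d/n}+\sqrt{dN}/n\big)\lesssim ab\,\delta.$$

*Last term.* For a uniformly random subset $\mathcal I$, we have $U_2=4\,\mathbb E_{\mathcal I}[Z_{\mathcal I^c}^\top Z_{\mathcal I}]$. Fix $\mathcal I$. For each fixed $x$, apply (8) to $Z_{\mathcal I^c}$ with $M=\phi(x)^\top$ and $B\lesssim N$:

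$$|Z_{\mathcal I^c}^\top\phi(x)|\prec\sqrt{dN/n}+N\sqrt d/n.$$

By Fubini's theorem and Markov's inequality, outside a negligible event this bound holds for all but a negligible set of $x$. Condition on $Z_{\mathcal I^c}$, and apply (8) to the independent sum $Z_{\mathcal I}$ with $M=Z_{\mathcal I^c}^\top$:

$$\|Z_{\mathcal I^c}^\top Z_{\mathcal I}\|\prec b\sqrt{\frac dn}+\frac{\sqrt d}n\Big(\sqrt{\frac{dN}n}+\frac{N\sqrt d}n\Big)\lesssim b^2\Big(\sqrt{\frac dN}+\frac dn\Big).$$

The exceptional event is negligible, and the left side has a polynomially bounded second moment. So the bound also holds in expectation, uniformly in $\mathcal I$. Jensen's and Markov's inequalities transfer it to $U_2$. $\square$

### B.5 Proofs of Theorems 3.2 and 3.4

We may assume that $\delta$ is smaller than a sufficiently large inverse power of $\log d$. Otherwise both theorems are trivial.

*Proof of Theorem 3.2.* Combine (2), Lemmas B.3 and B.4, and the bound $\|\hat\Sigma^{-1}-I\|\lesssim\delta$:

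$$\Big\|\Delta_{\rm KFAC}^\top\Delta_{\rm KFAC}-\frac\tau nI-G_\star^\top\Big(\Theta+\frac\Lambda n\Big)G_\star\Big\|\prec\frac{a^2}d+\delta(a^2+b^2).\tag{9}$$

In case (a), $\lambda_{\min}(\Theta+\Lambda/n)\succ a^2+b^2$. Davis–Kahan gives error $\prec\delta+1/d$.

In case (b), $\Lambda=0$ and $\lambda_{\min}(\Theta)\succ a^2$. The error is $\prec\delta b^2/a^2+\delta+1/d$. Substituting $b^2/a^2=d^{s-1}/n$ finishes the proof. $\square$

*Proof of Theorem 3.4.* Put

$$\rho=\frac{d^{s-1/2}}{n\sqrt N}=\frac{b^2}{a^2}\sqrt{\frac dN}.$$

We may assume $\rho\le1$. Since $N\le d^{s-1}$,

$$\frac ba\sqrt{\frac dn}=\frac{d^{s/2}}n\le\rho,\qquad \frac ba\sqrt{\frac dN}=\big(\rho\sqrt{d/N}\big)^{1/2}\le\rho+\delta.$$

So the right side of (7) is $O(a^2(\rho+\delta+1/d))$. Lemma B.3 gives $\|D^{-1/2}-\bar D^{-1/2}\|\prec\delta/\sqrt N$. By (3),

$$\Big\|\Delta_{\rm KS}^\top\Delta_{\rm KS}-\frac In-\bar D^{-1/2}G_\star^\top\Theta G_\star\bar D^{-1/2}\Big\|\prec\frac{a^2}N\Big(\rho+\delta+\frac1d\Big).$$

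The matrix $\bar D$ commutes with $\Pi_\star$. Hence the last matrix inside the norm has the hidden subspace as its range, and its nonzero eigenvalues are $\succ a^2/N$. Davis–Kahan completes the proof. $\square$

### B.6 Proofs of Propositions 3.1 and 3.3

Let $H$ be symmetric, and let $\Pi'$ project onto $k$ of its eigenvectors. For any scalar $\kappa$, we have $(I-\Pi')(H-\kappa I)\Pi'=0$. Replacing each $\Pi'$ by $\Pi_\star$ in turn gives

$$\|\Pi'-\Pi_\star\|\ge\frac{\|\Pi_\perp H\Pi_\star\|}{2\|H-\kappa I\|}.\tag{10}$$

The next lemma shows that label noise keeps the numerator large.

**Lemma B.5.** Let $n\ge d^{1+c}$. Suppose $\sup_x|\phi(x)|^2\lesssim N$, and $\mathbb E|\Pi\phi|^2\gtrsim N$ for an orthogonal projector $\Pi$ of rank at most $r$. Then, for $R\in\{I,\hat\Sigma^{-1}\}$,

$$\|\Pi_\perp R\,\Gamma^\top\Gamma R\,\Pi_\star\|\succ b^2\sqrt{d/\min\{r,n\}}.$$

If $r=o(n)$, the same bound holds for $\|\Pi_\perp U\Pi_\star\|$.

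*Proof.* Fix a unit vector $\beta$ in the hidden subspace. Put

$$\tilde x_i=Rx_i,\qquad \tilde z_i=\beta^\top\tilde x_i,\qquad K_{ij}=\langle\phi(x_i),\phi(x_j)\rangle.$$

Given the inputs, the vector

$$v=\Pi_\perp R\,\Gamma^\top\Gamma R\beta=\frac1{n^2}\sum_{i,j}y_iy_jK_{ij}\,\tilde z_j\,\Pi_\perp\tilde x_i$$

is a quadratic polynomial in the label noise. Keeping only its Hermite component of degree two gives

$$\mathbb E_\varepsilon|v|^2\ge\frac{\sigma_\varepsilon^4}{2n^4}\sum_{i,j}K_{ij}^2\,\big|\Pi_\perp(\tilde z_j\tilde x_i+\tilde z_i\tilde x_j)\big|^2.\tag{11}$$

By the hypotheses, $|\Pi\phi(x)|^2\gtrsim N$ with probability bounded away from zero. Since $\|R-I\|=o(1)$, we also have $\sum_i(\tilde z_i-\beta^\top x_i)^2=o(n)$. So, for a small constant $c_0>0$, the set

$$\mathcal I=\{i:\ |\Pi\phi(x_i)|^2\ge c_0N,\ \ c_0\le|\tilde z_i|\le1/c_0\}$$

has size $\gtrsim n$ with probability $1-o(1)$.

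With the same probability, the vectors $\Pi_\perp\tilde x_i$ all have squared norm $(1+o(1))d$ and pairwise inner products $o(d)$. The last factor in (11) is therefore $\gtrsim d$ for all $i,j\in\mathcal I$.

The matrix $\sum_{i\in\mathcal I}\Pi\phi(x_i)\phi(x_i)^\top\Pi$ has rank at most $\min\{r,n\}$ and trace $\gtrsim nN$. Hence

$$\sum_{i,j\in\mathcal I}K_{ij}^2=\Big\|\sum_{i\in\mathcal I}\phi(x_i)\phi(x_i)^\top\Big\|_F^2\gtrsim\frac{n^2N^2}{\min\{r,n\}}.\tag{12}$$

Thus $\mathbb E_\varepsilon|v|^2\gtrsim b^4d/\min\{r,n\}$. By Carbery–Wright, $|v|^2\ge\mathbb E_\varepsilon|v|^2/\log d$ with probability $1-o(1)$.

For $U$, take $R=I$ and omit the terms $i=j$. They contribute $O(nN^2)$ to (12), which is of lower order when $r=o(n)$. $\square$

*Proof of Proposition 3.1.* Here $\phi=J\psi$ and $a\le b$. By Lemma B.1(ii), Lemma B.5 applies with $r=d$.

First let $\Delta=\Gamma_0R$ with $R\in\{I,\hat\Sigma^{-1}\}$. Use (10) with $H=\Delta^\top\Delta$ and $\kappa=0$. The numerator is $\succ b^2$, and the denominator is $\prec b^2$ by Lemma B.4.

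Now let $\Delta=\Gamma_0D_0^{-1/2}$. By (3), we may take $H=D_0^{-1/2}UD_0^{-1/2}$. We have $\|U\|\le\|\Gamma_0\|^2+\|D_0\|/n\prec b^2$, so $\|H\|\prec b^2/N$. Replacing $D_0$ by $\bar D$ changes $H$ by $\prec\delta b^2/N$, and $\delta\le d^{-c/2}$. Since $\bar D$ commutes with $\Pi_\star$, Lemma B.5 gives $\|\Pi_\perp H\Pi_\star\|\succ b^2/N$. Apply (10) with $\kappa=0$. $\square$

*Proof of Proposition 3.3.* The hypothesis on $n$ and $N$ says that $a^2\le\delta b^2$. Let $H=\Delta_{\rm KFAC}^\top\Delta_{\rm KFAC}$. Since $\Lambda=0$, the bound (9) gives $\|H-(\tau/n)I\|\prec\delta b^2$. Lemma B.5 with $\Pi=I$ and $r=N$ gives $\|\Pi_\perp H\Pi_\star\|\succ\delta b^2$. Apply (10) with $\kappa=\tau/n$. $\square$

## C Auxiliary Results

**Matrix Bernstein** (Tropp, 2015). Let $X_i$ be independent centered $p\times q$ matrices with $\|X_i\|\le B$. Let $v=\max\{\|\sum_i\mathbb EX_iX_i^\top\|,\|\sum_i\mathbb EX_i^\top X_i\|\}$. Then

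$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le(p+q)\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).$$

**Matrix Chernoff** (Tropp, 2015). Let $u_1,\dots,u_m\in\mathbb R^N$ be i.i.d., with $\mathbb Eu_iu_i^\top=I$ and $|u_i|^2\le B$. Then $I/2\preceq m^{-1}\sum_iu_iu_i^\top\preceq2I$ with probability at least $1-2Ne^{-m/(8B)}$.

**McDiarmid on a good event** (cf. Combes, 2015). Let $g$ be a function of independent variables. Suppose that, on an event $\mathcal E$, it takes values in $[0,B]$ and satisfies $|g(\omega)-g(\omega')|\le\sum_ic_i\mathbf 1\{\omega_i\ne\omega_i'\}$. Then

$$\mathbb P\big(\mathcal E\cap\{|g-\mathbb E[g\mid\mathcal E]|>t+B\,\mathbb P(\mathcal E^c)\}\big)\le2\exp\Big(-\frac{2t^2}{\sum_ic_i^2}\Big).$$

To see this, extend $g$ with the same Lipschitz bound, clip the extension to $[0,B]$, and apply the usual inequality.

**Carbery–Wright** (2001). If $g$ is a nonzero polynomial of degree at most four in independent Gaussian variables, then $\mathbb P(|g|\le t\,\mathbb E|g|)\le Ct^{1/4}$ for a universal constant $C$.

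**Funk–Hecke.** Let $w,w'$ be independent and uniform on the unit sphere, and put $r=\langle w,w'\rangle$. For a spherical harmonic $Y$ of fixed degree $q$ and a bounded function $g$,

$$\mathbb E[Y(w)Y(w')g(r)]=\mathbb E[Y^2]\;\mathbb E[g(r)\mathcal G_q(r)].$$

Here $\mathcal G_q$ is the Gegenbauer polynomial with $\mathcal G_q(1)=1$. It is orthogonal to polynomials of lower degree, and $\mathbb E\,\mathcal G_q(r)^2\asymp d^{-q}$.

**Davis–Kahan.** Let $H=\kappa I+H_0+E$ be symmetric. Suppose $H_0\succeq0$ has rank $k$ and smallest nonzero eigenvalue $\theta$. Then the projector onto the top $k$ eigenvectors of $H$ is within $2\|E\|/\theta$, in operator norm, of the projector onto the range of $H_0$.
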